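\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\mre}{\mathrm{e}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\DefinedAs}{\mathrel{\mathop:}=}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sT}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\LARGE \bf Optimal variance scaling in leader-follower chains with static nonnegative gains on $r$ predecessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a chain of $N$ single integrators that follow a leader under independent white-noise disturbances. Each follower applies static relative feedback from its $r$ nearest predecessors. Its gains are nonnegative, sum to at most one, and may differ from those of the other followers. For $r=1$ and unit gains, the steady-state variance is known to grow as $\sqrt{N}$. For every fixed $r$, we determine the best performance over all such gains, up to constant factors. The optimal variance of the worst follower has order $N^{1/(2r)}$, and the optimal average variance has order $N^{1/(2^{r+1}-2)}$. Each order is attained by an explicit gain sequence that does not depend on $N$. Thus every additional predecessor lowers both exponents, although identical followers cannot improve on $\sqrt{N}$ for any fixed $r$.
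\end{abstract}

\section{Introduction}

In a platoon with look-ahead control, a leader sets the trajectory and each follower reacts to relative measurements of a few vehicles ahead. Disturbances accumulate along the chain, so distant followers track the leader poorly. Lin~\cite{lin16} computed this effect exactly for single integrators on directed lattices with unit gains. In one dimension the variance of the $n$th follower grows as $\sqrt{n}$, whereas it grows as $n$ on the undirected line; see also~\cite{linfarjov12}.

Since the choice of feedback changes the exponent, one would like to know the smallest exponent that local feedback can achieve. The available limitations assume spatial invariance. On a ring with spatially invariant, bounded, relative gains, the variance per agent grows linearly with the number of agents for every fixed sensing range~\cite{bamjovmitpat12}. Adding a controller state to each agent does not change this~\cite{tegmitsanbam19}. Heterogeneous or asymmetric gains are known to improve stability margins and convergence rates~\cite{barmehhes09,haobar12}. They also perform best in the numerical nearest-neighbor designs of~\cite{linfarjov12}, where the control effort is penalized instead of the gains being bounded. Performance formulas for given directed graphs appear in~\cite{oramalgay19}, and string stability of identical followers with $r$ predecessors is studied in~\cite{mudanu26}. Minimizing the variance over heterogeneous directed gains is a structured control problem with no known convex formulation. To our knowledge, its order of growth has not been determined for any $r\ge2$.

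We solve this problem, up to constants depending on $r$, for static look-ahead feedback with bounded nonnegative gains. The optimal worst-case variance has order $N^{1/(2r)}$. The optimal average variance, which is the usual measure of network coherence, has order $N^{1/(2^{r+1}-2)}$. With three predecessors, for example, the average variance drops from $N^{1/2}$ to $N^{1/14}$, and no gains in this class do better. In contrast with the spatially invariant case, the sensing range determines the exponent.

Our designs split the chain into interleaved lanes that relay information at different speeds. The idea that differing speeds enhance spreading is familiar from Taylor dispersion~\cite{tay53} and lifted Markov chains~\cite{diaholnea00}, and hierarchical randomness is used to build unpredictable paths in~\cite{benpemper98}. Our lower bounds rest on the observation that a random walk can drift out of step with an independent copy only where the two share a site, or while it is confined to a strictly narrower network. The exchange of two paths after a meeting, which we use to quantify this, is a classical device~\cite{karmcg59}.

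Section~\ref{sec.results} states the results, reformulates them in terms of random walks, and describes the gains. Section~\ref{sec.proofs} contains the proofs, and Section~\ref{sec.concl} lists questions that remain open.

\section{Leader-follower chains with $r$ predecessors}
\label{sec.results}

Throughout, $r\ge1$ is fixed. The symbols $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line.

\subsection{Model}

Let $x_n$ be the deviation of follower $n$ from its desired trajectory. Indices $n\le0$ refer to the leader, for which $x_n\equiv0$. The closed-loop system is
\begin{equation}
\label{eq.model}
\dot x_n \,=\, -\sum_{j=1}^r a_{n,j}\,(x_n-x_{n-j}) \,+\, d_n,
\qquad n=1,\ldots,N,
\end{equation}
where the $d_n$ are independent white noises of unit intensity. The gains are \emph{admissible} if
\[
a_{n,j}\ge0,
\qquad
0\,<\,\sum_{j=1}^r a_{n,j}\,\le\,1 .
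\]
Any other upper bound on the sum can be reduced to this one by rescaling time. We call $\tau_n\DefinedAs(\sum_j a_{n,j})^{-1}\ge1$ the time constant of follower $n$.

In vector form, \eqref{eq.model} reads $\dot x=-Lx+d$, where $L$ is lower triangular with positive diagonal. The system is therefore stable. As in~\cite{lin16}, we put
\[
V_n \,\DefinedAs\, \lim_{t\to\infty}E\{x_n^2(t)\},
\qquad
\Pi_N \,\DefinedAs\, \frac1N\sum_{n=1}^N V_n .
\]
Note that $V_n$ depends only on the gains of followers $1,\ldots,n$.

\subsection{Optimal worst-case and average variance}

\begin{theorem}
\label{thm.max}
For all $N$ and all admissible gains in~\eqref{eq.model},
\[
\max_{n\le N}V_n \,\ge\, c\,N^{1/(2r)} .
\]
There is an infinite sequence of admissible gains, with values in $\{0,\frac12,1\}$, for which $V_n\le C\,n^{1/(2r)}$ for all $n$.
\end{theorem}

If a small fraction of the followers may have large variance, much more can be gained. Define
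\[
\gamma_k \,\DefinedAs\, \frac{1}{2^{k+1}-2},\qquad k\ge1 .
\]

\begin{theorem}
\label{thm.avg}
For all $N$ and all admissible gains in~\eqref{eq.model},
\[
\Pi_N \,\ge\, c\,N^{\gamma_r} .
\]
There is an infinite sequence of admissible gains for which $\Pi_N\le C\,N^{\gamma_r}$ for all $N$.
\end{theorem}

The proofs are completed in Sections~\ref{sec.pfmax} and~\ref{sec.pfavg}. The lower bounds allow the gains to be tuned to $N$, while the two designs need no such tuning. For $r=1$, the theorems show that the unit-gain chain of~\cite{lin16} is order optimal. Table~\ref{tab.exp} lists the first few cases.

\begin{table}
\centering
\caption{Optimal order of the variance over all admissible gains.}
\label{tab.exp}
\begin{tabular}{c|cccc}
$r$ & $1$ & $2$ & $3$ & $4$\\ \hline
$\max_n V_n$ & $N^{1/2}$ & $N^{1/4}$ & $N^{1/6}$ & $N^{1/8}$\\
$\Pi_N$ & $N^{1/2}$ & $N^{1/6}$ & $N^{1/14}$ & $N^{1/30}$
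\end{tabular}
\end{table}

\subsection{Connections with random walks}

Let $X_t$ be the continuous-time walk that jumps from site $n$ to site $n-j$ at rate $a_{n,j}$ and is killed on reaching the leader. Its transition probabilities are $p_t(n,y)=(\mre^{-Lt})_{ny}$. The steady-state covariance is $\int_0^\infty\mre^{-Lt}\mre^{-L^Tt}\,\mrd t$, so
\begin{equation}
\label{eq.collision}
V_n \,=\, \sum_y v_n(y),
\qquad
v_n(y)\,\DefinedAs\,\int_0^\infty p_t(n,y)^2\,\mrd t .
\end{equation}
Thus $V_n$ is the expected time that two independent walks from $n$ spend together. The term $y=n$ gives $V_n\ge\tau_n/2\ge1/2$.

Formula~\eqref{eq.collision} shows why heterogeneity is needed. If $a_{n,j}$ does not depend on $n$, the displacement of the unkilled walk has mean at most $rt$ and variance at most $r^2t$. The Chebyshev and Cauchy--Schwarz inequalities give $\sum_yp_t(n,y)^2\ge c/\sqrt t$ for $1\le t\le n/(4r)$. Hence $V_n\ge c\sqrt n$.

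For general gains we use induction over subsets $S\subset\{1,\ldots,N\}$. A \emph{window} is a set of $r$ consecutive integers. The \emph{width} of $S$ is the largest number of its elements in one window. We write $V(S)\DefinedAs\sum_{n\in S}V_n$. For a measure $\nu$ on $S$ with total mass $|\nu|$, let $G^S_\nu(y)$ be the expected time spent at $y$ by the walk started from $\nu$ and killed when it first leaves $S$. This is linear in $\nu$, and we write $G^S_n$ when $\nu$ is the unit mass at $n$.

Fix $n\in S$ and $b>0$. Let $X$ and $X'$ be independent walks from $n$, killed on leaving $S$, and let $z'$ be the last site of $S$ visited by $X'$. For $z'\le y\le n$, let $t'(y)$ be the first time at which $X'\le y$. We use the following terms.
\begin{itemize}
\item The \emph{tube} of $X'$ is $\{(t,y): z'\le y\le n,\ |t-t'(y)|\le2b\}$.
\item $S'$ is the set of sites of $S\cap[z',n]$ that $X'$ does not visit.
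\item An \emph{excursion} is a maximal time interval that $X$ spends in $S'$.
\item For an excursion $e$, $T_e$ is the time from its start until it ends or $(t,X_t)$ is first outside the tube.
\end{itemize}

\begin{lemma}
\label{lem.split}
If $S$ has width at most $k$, then $S'$ has width at most $k-1$. Furthermore, let
\[
\delta \,\DefinedAs\, \frac{32\,V_n}{b} \,+\, \frac{4}{b^2}\,E\Big\{\sum_e\min(T_e,b)^2\Big\}.
\]
For every integer $M\ge1$ there are a function $g\ge0$ and a measure $\nu$ on $S$ such that
\[
G^S_n \,=\, g+G^S_\nu,
\qquad
\|g\|_2^2\,\le\,4Mb\,V_n,
\qquad
|\nu|\,\le\,1/M+M\delta .
\]
\end{lemma}

The proof is in Section~\ref{sec.pfsplit}. The lemma drives two inductions on the width, which are carried out in Sections~\ref{sec.pfexit} and~\ref{sec.pfweak}. Both results hold for all admissible gains and all $1\le k\le r$.

\begin{proposition}
\label{pro.exit}
If $S$ has width at most $k$ and $n\in S$, then
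$
\|G^S_n\|_1\le C\,(\max_{y\le N}V_y)^{2k}.
$
\end{proposition}

\begin{proposition}
\label{pro.weak}
If $S$ has width at most $k$, then for every measure $\nu$ on $S$ and every $\theta>0$,
\[
\theta\;\big(\#\{y: G^S_\nu(y)\ge\theta\}\big)^{1+\gamma_k} \,\le\, C\,|\nu|\,V(S).
\]
\end{proposition}

\subsection{Construction of the gains}

Follower $n$ belongs to \emph{lane} $l\in\{1,\ldots,r\}$ if $n\equiv l \pmod r$. We divide the chain into \emph{rounds} of $r$ consecutive followers, in lanes $1,\ldots,r$, and group the rounds into \emph{ticks} of $r$ consecutive rounds. We say that $n$ \emph{follows} $y$ if it puts its whole gain $1/\tau_n$ on $y$.

Each tick has a \emph{unit} $\lambda\ge1$ and a number $h\ge1$ of \emph{active} lanes, namely lanes $1,\ldots,h$. Unless stated otherwise, a follower $n$ in the tick has time constant $\lambda$. It follows $n-r$ if its lane is active, and the lane-$1$ follower of its own round if not.

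For $1\le k\le r$, put $h=r-k+1$. A \emph{program of depth $k$} is a finite sequence of ticks with $h$ active lanes and, if $k\ge2$, of spreaders of depth $k$. A \emph{spreader of depth $k$} is specified by a unit $\lambda\ge1$, a size $\mu=2^q$ with $q\ge1$, and inner programs $P_0,\ldots,P_{q-1}$ of depth $k-1$. The program $P_u$ must contain at least $2^u$ ticks, and all its ticks must have unit at least $\lambda$. Here and below, the ticks of a program include those nested inside its spreaders.

The spreader consists of $hq$ consecutive \emph{detours}, one for each $1\le l\le h$ and $0\le u<q$. In order of increasing follower index, detour $(l,u)$ has four parts.
\begin{enumerate}
\item \emph{Open.} A tick of unit $\lambda$ with $h+1$ active lanes. In its first round, the follower in lane $h+1$ follows the lane-$l$ follower of the same round.
\item \emph{Delay.} The program $P_u$. The $k$th round of each of its first $2^u$ ticks is \emph{reserved} by the detour. In these rounds the time constant is reset to $2\lambda$ on lane $h+1$ and on lanes currently opened from it, directly or through further detours. It is reset to $\lambda$ on all other lanes.
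\item \emph{Average.} A tick of unit $\lambda$ with $h+1$ active lanes. In its first round, the follower $n$ in lane $h+1$ puts gain $1/(2\lambda)$ on $n-r$ and gain $1/(2\lambda)$ on the lane-$l$ follower of the same round.
\item \emph{Close.} A tick of unit $\lambda$ with $h$ active lanes. In its first round, the follower in lane $l$ follows the lane-$(h+1)$ follower of the preceding round.
\end{enumerate}
Nested detours have different depths, so they reserve different rounds, and the first round of a tick is never reserved. Every link has length at most $r$, and the time constants in a tick of unit $\lambda$ lie in $[1,2\lambda]$. A program of depth $r$ therefore defines admissible gains.

The \emph{spread} of a tick is its unit, and the spread of a spreader is $\lambda\mu$. Number the ticks of a program consecutively, and let $\lambda_i$ be the unit of tick $i$. For $i\le j$, consider all families of disjoint ticks and spreaders that lie strictly between ticks $i$ and $j$. Define
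\[
\sigma(i,j)\,\DefinedAs\,\max\Big\{\lambda_i,\ \max_{\text{families}}\big(\text{sum of squared spreads}\big)^{1/2}\Big\}.
\]

\begin{lemma}
\label{lem.design}
If follower $n$ lies in tick $j$ of a program of depth $r$, then
$
V_n\le C\sum_{i\le j}\lambda_i^2/\sigma(i,j).
$
\end{lemma}

The proof is in Section~\ref{sec.pfdesign}. The design for Theorem~\ref{thm.max} repeats spreaders of unit one. The design for Theorem~\ref{thm.avg} uses spreaders with large units, which produce a large spread while occupying few followers.

\section{Proofs}
\label{sec.proofs}

\subsection{Proof of Lemma~\ref{lem.split}}
\label{sec.pfsplit}

The walk $X'$ visits $n$ and $z'$, and its steps have length at most $r$. Hence every window that meets $[z',n]$ contains a site of $S$ visited by $X'$. This proves the claim about the width.

Say that $X$ \emph{strays} from $X'$ if, at some time $t$ before $X$ is killed, $X_t\ge z'$ and $(t,X_t)$ is outside the tube. We first show that this has probability at most $\delta$.

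Give each walk its own clock, and reveal the two walks in alternating stages.
\begin{itemize}
\item In a \emph{holding stage}, both walks have just arrived at the same site. Each clock runs for the holding time of its walk, truncated at $b$.
\item In a \emph{moving stage}, both walks first jump. After that we always run the walk at the higher site. The stage ends when the walks are at the same site, when one is killed, or when one has used time $b$ in this stage.
\end{itemize}
Let $\eta_i,\eta_i'\in[0,b]$ be the times used in stage $i$, and let $D_i=\sum_{j\le i}(\eta_j-\eta_j')$. We stop when a walk is killed. We also stop, and say that we \emph{abort}, after a stage with $\max(\eta_i,\eta_i')=b$ or $|D_i|\ge b$. There are at most $2N$ stages.

Suppose that $X$ is running at $(t,y)$ in stage $i$. Then $t-t'(y)$ differs from $D_{i-1}$ by at most $b$, so $(t,y)$ is in the tube. When a walk is killed, all the time that $X$ spends in $[z',n]$ has been revealed. Hence $X$ can stray only if we abort.

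Each stage starts with both walks at one site, and jump destinations are independent of holding times. The pair $(\eta_i,\eta_i')$ is therefore exchangeable given the earlier stages. Thus $D_i$ is a martingale, and its final value has second moment at most $E\sum_i(\eta_i^2+\eta_i'^2)$. By Markov's inequality and symmetry,
\begin{equation}
\label{eq.abort}
P\{\text{abort}\}\,\le\,\frac{4}{b^2}\,E\sum_i\eta_i^2 .
\end{equation}

In a holding stage, $\eta_i$ and $\eta_i'$ are conditionally independent copies of a truncated exponential variable. With $\tau$ the time constant of the site,
\[
E\{\eta_i^2\mid\text{past}\}
=2\int_0^b\!\!\int_0^{b-s}\mre^{-(s+u)/\tau}\,\mrd u\,\mrd s
\,\le\,2E\{\eta_i\eta_i'\mid\text{past}\}.
\]
The two clocks differ by at most $2b$ during the stage. Summing over holding stages gives
\[
E\sum_i\eta_i\eta_i'
\,\le\,\sum_y\iint_{|t-s|\le2b}p_t(n,y)\,p_s(n,y)\,\mrd t\,\mrd s
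\,\le\,4b\,V_n .
\]
In a moving stage, $X$ runs through an initial part of an excursion $e$ while staying in the tube, so $\eta_i\le\min(T_e,b)$. Different stages with $\eta_i>0$ give different excursions. The right-hand side of~\eqref{eq.abort} is therefore at most $\delta$.

Now take $M$ independent copies of $X'$. Let $\zeta$ be the infimum of the times at which $X$ is alive and $(t,X_t)$ is outside all $M$ tubes. If $\zeta<\infty$, then $X$ strays from one of the copies, or its last site in $S$ is strictly below that of every copy. By symmetry the second event has probability at most $1/(M+1)$. Hence $\nu(y)\DefinedAs P\{\zeta<\infty,\ X_\zeta=y\}$ has mass at most $1/M+M\delta$.

Let $g(y)$ be the expected time that $X$ spends at $y$ before $\zeta$. Given the copies, $\zeta$ is a stopping time for $X$, so $G_n^S=g+G^S_\nu$. At site $y$ the tubes cover a set of times of measure at most $4Mb$, and this set is independent of $X$. The Cauchy--Schwarz inequality gives $g(y)^2\le4Mb\,v_n(y)$, and we sum over $y$. \hfill$\square$

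\subsection{Proof of Proposition~\ref{pro.exit}}
\label{sec.pfexit}

Let $V=\max_{y\le N}V_y$. Let $t_k$ be the largest mean exit time $\|G^S_n\|_1$ over sets $S$ of width at most $k$ and $n\in S$, and put $t_0=0$. For $k\ge1$ we have $t_k\ge1$. Choose $S$ and $n$ that attain $t_k$.

The squared duration of an excursion is twice the integral, over the excursion, of its remaining duration. Given $X'$ and the past of $X$, the remaining duration has mean at most $t_{k-1}$. Hence
\[
E\sum_eT_e^2\,\le\,2\,t_{k-1}t_k .
\]
Apply Lemma~\ref{lem.split} with $M=8$ and $b=C(V+\sqrt{t_{k-1}t_k})$, where $C$ is large enough that $|\nu|\le1/4$. Then $\|G^S_\nu\|_1\le t_k/4$ and $\|g\|_2^2\le32\,bV$.

Every time constant is at least one, so the walk visits at most $t_k$ sites of $S$ on average. It reaches a site of $S$ below $n-4rt_k$ with probability at most $1/4$. By the Markov property, $G^S_n$ has mass at most $t_k/4$ on those sites. Therefore $g$ has mass at least $t_k/2$ on a set of at most $5rt_k$ sites. The Cauchy--Schwarz inequality yields
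\[
t_k\,\le\,C\,bV\,\le\,C\big(V^2+V\sqrt{t_{k-1}t_k}\big).
\]
It follows that $t_k\le CV^2(1+t_{k-1})$. Since $V\ge1/2$, induction gives $t_k\le CV^{2k}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro.weak}}
\label{sec.pfweak}

Put $\alpha_k=1-2^{-k}$ for $k\ge0$. For $k\ge1$ we have
\[
1+\alpha_{k-1}=2\alpha_k,
\qquad
1/\alpha_k=1+2\gamma_k .
\]
For $g\ge0$, define $[g]_k\DefinedAs\sup_{\theta>0}\theta\,(\#\{g\ge\theta\})^{1+\gamma_k}$. The $i$th largest value of $g$ is at most $[g]_k\,i^{-1-\gamma_k}$. Hence $\|g\|_2\le C[g]_k$, and $\|g\|_1\le\sqrt i\,\|g\|_2+C[g]_k\,i^{-\gamma_k}$ for every $i\ge1$. Taking $i=\lceil([g]_k/\|g\|_2)^{2\alpha_k}\rceil$ gives
\begin{equation}
\label{eq.interp}
\|g\|_1\,\le\,C\,[g]_k^{\alpha_k}\,\|g\|_2^{1-\alpha_k}.
\end{equation}
We prove that $[G^S_\nu]_k\le C|\nu|V(S)$ by induction on $k$. Step~1 is needed only for $k\ge2$, and it is the only step that uses the induction hypothesis. Write $\alpha=\alpha_{k-1}$.

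\emph{Step 1: counting long excursions.} Let $k\ge2$, let $S$ have width at most $k$, and fix $n\in S$ and $b>0$. Condition on $X'$. Let $F(\ell)$ be the expected number of excursions with $T_e>\ell$. We claim that
\begin{equation}
\label{eq.count}
F(\ell)\,\le\,C\,(B/\ell)^{4/3},
\qquad
B\DefinedAs V(S)^{\alpha}\,(bV_n)^{(1-\alpha)/2}.
\end{equation}

For an interval $I$ of sites, let $F_I(\ell)$ be the expected number of excursions that have $T_e>\ell$ and stay in $I$ up to age $\ell$. Let $\nu_\ell$ be the expected counting measure of their positions at age $\ell$, so that $|\nu_\ell|=F_I(\ell)$. Let $g(y)$ be the expected time that they spend at $y$ between ages $\ell$ and $2\ell$, before leaving $I$ or the tube. Then
\[
\|g\|_1\ge\ell\,F_I(2\ell),
\qquad
g\le G^{S'\cap I}_{\nu_\ell},
\qquad
g(y)^2\le4b\,v_n(y).
\]
The second inequality is the Markov property, and the third is the Cauchy--Schwarz inequality on the tube. Since $S'\cap I$ has width at most $k-1$, the induction hypothesis and~\eqref{eq.interp} give
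\[
\ell\,F_I(2\ell)\,\le\,C\,F_I(\ell)^{\alpha}B_I,
\qquad
B_I\DefinedAs V(S\cap I)^{\alpha}\Big(b\sum_{y\in I}v_n(y)\Big)^{(1-\alpha)/2}.
\]
Let $p=1/(1-\alpha)=2^{k-1}\ge2$ and $H=\sup_\ell\ell^pF_I(\ell)$. This is finite because the lifetime of the walk has an exponential tail. Multiplying the last inequality by $\ell^{p-1}=\ell^{p\alpha}$ gives $H\le CH^\alpha B_I$. Thus
\begin{equation}
\label{eq.local}
F_I(\ell)\,\le\,C\,(B_I/\ell)^p .
\end{equation}
Taking $I=\{1,\ldots,N\}$ proves~\eqref{eq.count} for $\ell\ge B$.

For $\ell<B$, put $w=\lceil(B/\ell)^{4/3}\rceil$. Scan the sites in order, and make a site a cut whenever the variance of the sites of $S$ accumulated since the previous cut exceeds $V(S)/w$. This produces fewer than $w$ cuts. Removing them leaves at most $w$ intervals $I$, each with $V(S\cap I)\le V(S)/w$.

The walk is monotone, so different excursions span disjoint intervals of sites. Fewer than $w$ of these spans contain a cut, and every other excursion lies in a single $I$. By~\eqref{eq.local} and the Cauchy--Schwarz inequality,
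\[
F(\ell)\,\le\,w+C\ell^{-p}\Big(\frac{V(S)}{w}\Big)^{p-1}(w\,bV_n)^{1/2}
\,=\,w+C\,(B/\ell)^p\,w^{3/2-p}.
\]
The last term is at most $C(B/\ell)^{2-p/3}$. Since $p\ge2$, this proves~\eqref{eq.count}.

\emph{Step 2: splitting.} Let $k\ge1$, let $S$ have width at most $k$, and let $n\in S$. We claim that for every $\epsilon>0$ we can write
\begin{equation}
\label{eq.split}
G^S_n=g+G^S_\nu,
\qquad
|\nu|\le\epsilon,
\qquad
\|g\|_2^2\le C_\epsilon\big(V(S)^{\alpha}V_n\big)^{1/\alpha_k},
\end{equation}
where $g\ge0$ and $C_\epsilon$ depends only on $r$ and $\epsilon$.

Define $b_0$ by $b_0^{1+\alpha}=V(S)^{2\alpha}V_n^{1-\alpha}$. Then $b_0\ge V_n$. If $k=1$, there are no excursions. If $k\ge2$, then~\eqref{eq.count} gives
\[
E\sum_e\min(T_e,b)^2\,=\,E\int_0^b2\ell\,F(\ell)\,\mrd\ell\,\le\,CB^{4/3}b^{2/3},
\]
and $(B/b)^2=(b_0/b)^{1+\alpha}$. In both cases $\delta\le C(b_0/b)^{2/3}$ for $b\ge b_0$. Apply Lemma~\ref{lem.split} with $M=\lceil2/\epsilon\rceil$ and $b$ a sufficiently large multiple of $b_0$. Since $b_0V_n=(V(S)^\alpha V_n)^{1/\alpha_k}$, we obtain~\eqref{eq.split}.

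\emph{Step 3: bounding the best constant.} For the given $N$ and gains, let $K$ be the smallest constant such that $[G^S_\nu]_k\le K|\nu|V(S)$ for all $S$ of width at most $k$ and all $\nu$. It is finite because
\begin{equation}
\label{eq.trivial}
G^S_\nu(y)\,\le\,|\nu|\,\tau_y\,\le\,2|\nu|\,V(S),\qquad y\in S.
\end{equation}
Write $\beta=1+\gamma_k\le3/2$. Choose $S$, a probability measure $\nu$, and $\theta$ such that the set $A=\{G^S_\nu\ge\theta\}$, of size $m$, satisfies
\begin{equation}
\label{eq.extremal}
K\,V(S)\,\le\,2\,\theta m^\beta .
\end{equation}
Fix an integer $J$ with $54/J^2<(12J)^{-3/2}$, and then $\epsilon>0$ with $6\epsilon<(12J)^{-3/2}$. If $m<4rJ$, then~\eqref{eq.trivial} and~\eqref{eq.extremal} give $K\le4m^\beta\le C$. Assume that $m\ge4rJ$, and put $m'=\lfloor m/(2J)\rfloor$. Then $m'\ge2r$ and $m'\ge m/(4J)$.

Take $J$ disjoint intervals that each contain $2m'$ elements of $A$. One of them, say $I$, satisfies $\nu(I)\le3/J$ and $V(S\cap I)\le3V(S)/J$. The upper $m'$ elements of $A\cap I$ span at least $m'/(2r)$ disjoint windows. One of these windows, say $W$, satisfies $V(S\cap W)\le2rV(S)/m'$.

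Let $y$ be one of the lower $m'$ elements of $A\cap I$. A walk that reaches $y$ either starts in $I$ below $W$, or visits $W$ first. Hence
\[
\theta\,\le\,G^S_\nu(y)\,\le\,G^{S\cap I}_{\nu|_I}(y)+\sum_{n\in S\cap W}\pi_n\,G^S_n(y),
\]
where $\pi$ is the distribution of the first visit to $W$ and has mass at most one. Apply~\eqref{eq.split} to each $G^S_n$ and average with the weights $\pi_n$. On these $m'$ sites we obtain
\[
\theta\,\le\,G^{S\cap I}_{\nu|_I}+G^S_{\bar\nu}+\bar g,
\qquad
|\bar\nu|\le\epsilon,
\qquad
\|\bar g\|_2^2\le C\,V(S)^2\,(m')^{-1/\alpha_k}.
\]
One of the three terms is at least $\theta/3$ on at least $m'/3\ge m/(12J)$ sites.

If it is the first or the second, the definition of $K$ and~\eqref{eq.extremal} give
\[
\frac\theta3\Big(\frac{m}{12J}\Big)^{\beta}
\,\le\,\max(9/J^2,\epsilon)\,K\,V(S)
\,\le\,2\max(9/J^2,\epsilon)\,\theta m^\beta .
\]
This contradicts the choice of $J$ and $\epsilon$. So it is the third term, and
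\[
\theta^2m'/27\,\le\,C\,V(S)^2\,(m')^{-1/\alpha_k}.
\]
Since $1+1/\alpha_k=2\beta$, this gives $\theta m^\beta\le CV(S)$. By~\eqref{eq.extremal}, $K\le C$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem.design}}
\label{sec.pfdesign}

We use a consequence of theorems of Rogozin and Ball, stated in~\cite[Theorem~1.2]{rudver15}. If independent real random variables $\xi_i$ have densities bounded by $\kappa$, and $\sum_i w_i^2=1$, then $\sum_i w_i\xi_i$ has density bounded by $\sqrt2\,\kappa$.

Consider a walk that crosses an entire program, entering on one of its active lanes. Call its \emph{free time} the time spent outside the rounds reserved by detours that enclose the program. We claim the following.
\begin{itemize}
\item The walk leaves on the lane on which it entered.
\item It stops exactly once in each round reserved by an enclosing detour, with a time constant determined by that lane.
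\item The law of its free time is the same for all active lanes.
\end{itemize}
These properties are clear for a plain tick and are preserved by concatenation. Assume that they hold at depth $k-1$, and consider a spreader of depth $k$, unit $\lambda$, and size $\mu=2^q$. Put $\phi=1/(1+\lambda s)$ and $\psi=1/(1+2\lambda s)$.

In detour $(l,u)$, a walk on a lane other than $l$ returns to its own lane after $P_u$. Its free time has Laplace transform $R_{l,u}\,\phi^{2^u}$. Here $\phi^{2^u}$ comes from the rounds reserved by this detour. The factor $R_{l,u}$ collects the free time of $P_u$ and one holding time in each unreserved round of the three remaining ticks, so it does not depend on the lane.

A walk on lane $l$ crosses $P_u$ on lane $l$ or lane $h+1$, with probability $1/2$ each, and leaves on lane $l$. On either route it makes one additional stop with time constant $\lambda$, in the first round of the averaging tick or of the opening tick. Its free time has transform $R_{l,u}\,\phi\,(\phi^{2^u}+\psi^{2^u})/2$. Lane $h+1$ is opened from lane $l$, so enclosing detours assign both lanes the same time constants. Each active lane plays the role of $l$ exactly once for each $u$. The product over all detours is therefore the same for every lane, which proves the claims.

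The first rounds of the three ticks contribute $\phi^3$ to $R_{l,u}$. Hence the time to cross the spreader contains an independent summand with transform $\phi^2\Phi$, where
\[
\Phi\,=\,\prod_{u<q}\frac{\phi^{2^u}+\psi^{2^u}}{2}\,=\,\frac{\phi^\mu-\psi^\mu}{\mu\,(\phi-\psi)} .
\]
Since $\phi-\psi=\lambda s\,\phi\psi$, we have
\[
\phi\,\psi\,\Phi\,=\,\frac{1}{\lambda\mu}\cdot\frac{\phi^\mu-\psi^\mu}{s}.
\]
The last fraction is the transform of a difference of two distribution functions. Thus $\phi\psi\Phi$ is the transform of a density bounded by $1/(\lambda\mu)$. The exponential density of mean $\lambda$ is at most twice that of mean $2\lambda$. So the crossing time has density at most $2/(\lambda\mu)$. Likewise, crossing a tick of unit $\lambda$ includes a holding time in its first round, with density at most $1/\lambda$.

Now let $y$ lie in tick $i\le j$. A walk on an inactive lane moves to lane $1$ within the same round, so the walk from $n$ enters every earlier tick on an active lane. Fix a nonempty family of disjoint ticks and spreaders strictly between $i$ and $j$, with spreads $\sigma_1,\sigma_2,\ldots$. Condition on the sites visited outside the spreaders of this family. If $y$ is visited, the arrival time at $y$ is then a sum of independent variables, among which are variables with densities bounded by $2/\sigma_1,2/\sigma_2,\ldots$. Its density is at most $C(\sigma_1^2+\sigma_2^2+\cdots)^{-1/2}$.

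The holding time at $y$ is independent of the arrival time and has mean at most $2\lambda_i$. Together with $p_t\le1$, this gives $p_t(n,y)\le C\lambda_i/\sigma(i,j)$. Also $\int p_t(n,y)\,\mrd t\le2\lambda_i$. Hence $v_n(y)\le C\lambda_i^2/\sigma(i,j)$. Each tick has $r^2$ followers, so the lemma follows from~\eqref{eq.collision}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm.max}}
\label{sec.pfmax}

\emph{Lower bound.} The set $S=\{1,\ldots,N\}$ has width at most $r$. The walk from $N$ visits at least $N/r$ of its sites, so $\|G^S_N\|_1\ge N/r$. Proposition~\ref{pro.exit} gives the bound.

\emph{Upper bound.} For a program $P$ with $|P|$ ticks, add dummy ticks $0$ and $|P|+1$ of unit one. Define
\[
\sM(P)\,\DefinedAs\,\max_{j\le|P|+1}\ \sum_{1\le i\le\min(j,|P|)}\frac{\lambda_i^2}{\sigma(i,j)} .
\]
Since $\sigma(i,j)$ is nondecreasing in $j$, $\sM$ is subadditive over consecutive parts of a program, including the parts of a spreader.

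For each power of two $m$, we construct a program $P_k(m)$ of depth $k$, with all units equal to one, such that
\[
m\le|P_k(m)|\le Cm,
\qquad
\sM(P_k(m))\le Cm^{1/(2k)} .
\]
If $k=1$ or $m=1$, take $m$ plain ticks. Then $\sigma(i,j)\ge\sqrt{j-i-1}$ for $j>i$, and the bounds hold.

Otherwise, let $\mu$ be the power of two in $[m^{1-1/k},2m^{1-1/k})$. Let $U$ be the spreader of unit one and size $\mu$ with inner programs $P_{k-1}(2^u)$. Summing geometric series gives
\[
\mu\le|U|\le C\mu,
\qquad
\sM(U)\le C\mu^{1/(2k-2)}\le Cm^{1/(2k)} .
\]
Let $P_k(m)$ consist of $m/\mu$ copies of $U$. If $w$ complete copies lie between ticks $i$ and $j$, then $\sigma(i,j)\ge\mu\sqrt w$. Therefore
\[
\sM(P_k(m))\,\le\,2\,\sM(U)+\sum_{w=1}^{m/\mu}\frac{C\mu}{\mu\sqrt w}\,\le\,Cm^{1/(2k)} .
\]

Finally, use the infinite sequence $P_r(1)P_r(2)P_r(4)\cdots$. Its gains lie in $\{0,\frac12,1\}$. The first $n$ followers belong to the programs $P_r(m)$ with $m\le2n$. Lemma~\ref{lem.design} and subadditivity give $V_n\le Cn^{1/(2r)}$. \hfill$\square$

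\subsection{Proof of Theorem~\ref{thm.avg}}
\label{sec.pfavg}

\emph{Lower bound.} Since $\Pi_N\ge1/2$, we may assume that $N\ge r$. Let $S=\{1,\ldots,N\}$. The walk from $N$ visits each of $\lfloor N/r\rfloor$ disjoint windows in $S$. Each such window therefore contains a site $y$ with $G^S_N(y)\ge1/r$. Proposition~\ref{pro.weak} gives
\[
\tfrac1r\,\lfloor N/r\rfloor^{1+\gamma_r}\,\le\,C\,N\,\Pi_N .
\]

\emph{Upper bound.} With dummy ticks as before, and with $i,j$ ranging over $1,\ldots,|P|$, define
\begin{align*}
\Gamma(P)&=\sum_i\lambda_i^2, &
\sT(P)&=\sum_{i\le j}\frac{\lambda_i^2}{\sigma(i,j)},\\
\sO(P)&=\sum_i\frac{\lambda_i^2}{\sigma(i,|P|+1)}, &
\sI(P)&=\sum_j\frac1{\sigma(0,j)} .
\end{align*}
Suppose that a part $A$ of a program precedes a part $A'$. The pairs with $i$ in $A$ and $j$ in $A'$ contribute to $\sT$ at most
\begin{equation}
\label{eq.cross}
\min\big\{\sO(A)\,|A'|,\ \Gamma(A)\,\sI(A')\big\}.
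\end{equation}
Multiplying all units by $\lambda$ multiplies $\sT$ and $\sO$ by $\lambda$, and $\Gamma$ by $\lambda^2$.

For each power of two $m$, we construct a program $Q=Q_k(m)$ of depth $k$ such that
\begin{equation}
\label{eq.Q}
m\le|Q|\le Cm,
\quad
\Gamma(Q)\le Cm,
\quad
\sO(Q)\le Cm^{\gamma_k},
\quad
\sT(Q)\le Cm^{1+\gamma_k}.
\end{equation}
For $k=1$, take $m$ ticks of unit one. For $k\ge2$, write $\gamma=\gamma_k$, $\gamma'=\gamma_{k-1}$, and $\epsilon=\gamma/2$. Then
\[
(1-2\gamma)\,\gamma'=2\gamma,
\qquad
\epsilon\le1/12,
\qquad
\epsilon\le\gamma'/4 .
\]
Put $w=\lfloor(1-2\gamma)\log_2m\rfloor$. For $0\le j<w$, let $\lambda^{(j)}=m^\gamma2^{-2\epsilon j}$, and let $\mu_j$ be the smallest power of two that exceeds $m^{1-2\gamma}2^{-(1-3\epsilon)j}$. Then $\lambda^{(j)}\ge1$ and $\mu_j\ge2$.

Let $U_j$ be the spreader of unit $\lambda^{(j)}$ and size $\mu_j$ whose inner programs are the $Q_{k-1}(2^u)$ with all units multiplied by $\lambda^{(j)}$. Its spread is
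\[
\sigma_j\,=\,\lambda^{(j)}\mu_j\,\ge\,m^{1-\gamma}\,2^{-(1-\epsilon)j}.
\]
The induction hypothesis and~\eqref{eq.cross} give $|U_j|\le C\mu_j$, $\Gamma(U_j)\le C(\lambda^{(j)})^2\mu_j$, and $\sT(U_j)\le C\lambda^{(j)}\mu_j^{1+\gamma'}$. Substituting the parameters, we obtain
\begin{equation}
\label{eq.U}
\begin{aligned}
2^j\,|U_j|&\le Cm^{1-2\gamma}2^{3\epsilon j}\le Cm\,2^{-\epsilon j},\\
2^j\,\Gamma(U_j)&\le Cm\,2^{-\epsilon j},\\
2^j\,\sT(U_j)&\le Cm^{1+\gamma}\,2^{(\epsilon-(1-3\epsilon)\gamma')j}\le Cm^{1+\gamma}\,2^{-\epsilon j}.
\end{aligned}
\end{equation}
The first line uses $2^{4\epsilon j}\le m^{2\gamma}$.

Let $Y_w$ consist of $m2^{-w}$ ticks of unit one, and define
\[
Y_j\,=\,Y_{j+1}\,U_j\,Y_{j+1}\quad(0\le j<w),
\qquad
Q_k(m)=Y_0 .
\]
Clearly $|Y_0|\ge m$. By~\eqref{eq.U},
\[
|Y_j|+\Gamma(Y_j)\,\le\,Cm\,2^{-j}.
\]
Since $m2^{-w}\le2m^{2\gamma}$, we also have $\sO(Y_w)+\sI(Y_w)\le Cm^\gamma$ and $2^w\sT(Y_w)\le Cm^{1+\gamma}$.

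Put $\sigma_w=(m2^{-w})^{1/2}$. If a complete copy of $Y_{j+1}$ lies between two ticks, their value of $\sigma$ is at least $\sigma_{j+1}$. Hence
\[
\sO(Y_j)\le\sO(Y_{j+1})+\frac{\Gamma(Y_j)}{\sigma_{j+1}},
\qquad
\sI(Y_j)\le\sI(Y_{j+1})+\frac{|Y_j|}{\sigma_{j+1}} .
\]
The increments are at most $Cm^\gamma2^{-\epsilon j}$ for $j<w-1$, and at most $Cm^\gamma$ for $j=w-1$. Thus $\sO(Y_j)+\sI(Y_j)\le Cm^\gamma$ for all $j$.

Next we split the pairs of ticks in $Y_j$ according to its three parts. The two copies of $Y_{j+1}$ are separated by $U_j$. Using~\eqref{eq.cross} for the other mixed pairs gives
\begin{align*}
\sT(Y_j)\,\le\,{}&2\,\sT(Y_{j+1})+\sT(U_j)+\sO(Y_{j+1})\,|U_j|\\
&+\Gamma(U_j)\,\sI(Y_{j+1})+\Gamma(Y_{j+1})\,|Y_{j+1}|/\sigma_j .
\end{align*}
After multiplication by $2^j$, each of the last four terms is at most $Cm^{1+\gamma}2^{-\epsilon j}$. Summing over $j$ gives $\sT(Y_0)\le Cm^{1+\gamma}$, which completes the proof of~\eqref{eq.Q}.

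Finally, use the infinite sequence $Q_r(1)Q_r(2)Q_r(4)\cdots$. The first $N$ followers belong to the programs $Q_r(m)$ with $m\le2N$, which have at most $CN$ ticks in total. Lemma~\ref{lem.design}, \eqref{eq.cross}, and~\eqref{eq.Q} give
\[
N\,\Pi_N\,\le\,C\sum_{m=2^u\le2N}\big(m^{1+\gamma_r}+N\,m^{\gamma_r}\big)\,\le\,C\,N^{1+\gamma_r}.
\]
This proves the upper bound. \hfill$\square$

\section{Conclusions}
\label{sec.concl}

For chains of single integrators with static, bounded, nonnegative gains on a fixed number $r$ of predecessors, the optimal worst-case variance has order $N^{1/(2r)}$ and the optimal average variance has order $N^{1/(2^{r+1}-2)}$. Within this class, the square-root law is optimal only for $r=1$. Growth of order $N^\epsilon$ requires about $1/(2\epsilon)$ predecessors if every follower must meet the bound, and about $\log_2(1/\epsilon)$ if only the average must.

The lower bounds rely on the walk being Markov and moving in one direction. They do not cover negative gains, feedback from vehicles behind, or controllers with internal states. We have also not determined how the constants depend on $r$, which would be needed to let the sensing range grow with $N$.

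\end{document}
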